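# SMC WITH ADAPTIVE RESAMPLING: THE EXACT RANGE OF TIME–UNIFORM CONVERGENCE IN THE LINEAR GAUSSIAN CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arnaud and Le Gland asked in which classes of problems resampling helps, and how the resampling times should be chosen. This paper answers the long–time version of the question for the bootstrap particle filter with multinomial resampling. The model is linear Gaussian, time–invariant and observable, with nondegenerate noises, and it generates the observations. We prove that the resampling times can be chosen so that the filter converges uniformly in time, as the sample size $N$ goes to infinity, if and only if the transition matrix has spectral radius at most one. Arbitrary Jordan blocks on the unit circle are allowed, as in constant velocity, constant acceleration and seasonal models, and the expected error is at most $N^{-\alpha}$ for some $\alpha>0$. The proposal, the weights and the sample size are left unchanged. The rule compares the particles with the last few observations, and postpones resampling when the signal is lost. Over the first $\kappa\log N$ steps, for some $\kappa>0$, it can be taken to be the usual effective sample size rule, so the large sample asymptotics at any fixed horizon are preserved.

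## 1. INTRODUCTION

Consider a signal with values in $\mathbb R^d$, and its observations,

$$X_k=AX_{k-1}+U_k,\qquad Y_k=HX_k+V_k,\qquad k\ge1,$$

where

- $X_0$ is Gaussian, $U$ and $V$ are centered Gaussian white noises with constant positive definite covariances, and all three are independent,
- the pair $(A,H)$ is observable.

After linear changes of coordinates, both noise covariances are identity matrices. The filter $\mu_n$, i.e. the law of $X_n$ given $Y_{1:n}$, is obtained by normalizing $\mu_0R_{1:n}$. Here $\mu_0$ is the law of $X_0$, $R_{s+1:n}=R_{s+1}\cdots R_n$, and

$$R_k(x,dy)=W_k(y)\,\mathcal N(Ax,I)(dy),\qquad W_k(y)=\exp(-\tfrac12|Y_k-Hy|^2)\le1 .$$

The bootstrap approximation starts from $N$ independent draws from $\mu_0$, with unit weights. It sets

$$\xi_k^i=A\xi_{k-1}^i+z_k^i,\qquad v_k^i=v_{k-1}^i\,W_k(\xi_k^i),\qquad \mu_k^N=\sum_{i=1}^Nw_k^i\,\delta_{\xi_k^i},$$

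where $w_k^i\propto v_k^i$ and the $z_k^i$ are independent standard Gaussian vectors. A *rule* then decides whether to resample, from the observations and the particles seen so far. Resampling replaces the particles by $N$ independent draws from $\mu_k^N$ and resets the weights to one. The usual rule [2] resamples when the effective sample size $1/\sum_i|w_k^i|^2$ is below a given fraction of $N$.

Define the error

$$\mathcal E_n^N=\sup_{|\phi|\le1}\mathbb E\,|\langle\mu_n^N-\mu_n,\phi\rangle| ,$$

where the measurable test function $\phi$ may depend on $Y_{1:n}$. The question studied here is for which models some rule achieves $\sup_n\mathcal E_n^N\to0$. Earlier results are of two kinds.

- At a fixed horizon, Arnaud and Le Gland [1] give the asymptotic variance of adaptive resampling, see also [3]. On a horizon $n$, and for suitable observation sequences, Del Moral and Gerber [8] obtain high–probability bounds without stability of the signal, with $N$ growing like $\log n$.
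- Uniformly in time, the effective sample size rule converges under strong mixing [4]. On noncompact spaces, consistency of time averages is studied in [5], and uniform estimates under Lyapunov conditions in [6, 7]. Caffarel, Del Moral and de Montella [6] also prove divergence for an unstable scalar linear model. For diffusion Monte Carlo, with selection at every step, they conjecture that stability of the free evolution is necessary and sufficient for uniform convergence.

Theorem 7.1 shows that, once the resampling times may be chosen, the exact condition is $\rho(A)\le1$, where $\rho$ is the spectral radius. Necessity follows the mechanism of [6]. The contribution is sufficiency, which covers signals that are not ergodic and grow like any power of time. We know of no earlier time–uniform result for the bootstrap filter that allows arbitrary Jordan blocks on the unit circle.

The same spectral condition governs stabilization by bounded controls [10], and selection among $N$ particles can be seen as such a control. Here, however, the control cannot be chosen: the weights decide which particle survives, and the rule only decides when. The proof shows that this is enough.

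- After a long stretch without resampling, the heaviest particle is relatively accurate in the longest Jordan blocks.
- The weights essentially ignore the shorter blocks. But the heaviest particle keeps changing, so one can wait for one that is accurate there too.
- Repeating this brings the error down to a small power of $N$. From there, the signal is recaptured much faster than it is lost.

## 2. MULTISCALE MODEL

Assume $\rho(A)\le1$ until Theorem 7.1. The letters $c,C$ denote positive constants that may change from line to line. We often use the fact that a Gaussian vector $\zeta$ of any dimension with $\mathbb E|\zeta|^2\le1$ satisfies $\mathbb P(|\zeta|>u)\le Ce^{-cu^2}$.

For each eigenvalue $\omega$ of modulus one, take a basis of the generalized left eigenspace made of *chains* $(f_1,\dots,f_p)$ of complex row vectors, with

$$f_1A=\omega f_1,\qquad f_jA=\omega\,(f_j+f_{j-1}).$$

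The index $j$ is the *depth* of $f_j$. Subtracting from a chain a multiple of the initial segment of a chain at least as long gives another chain. By Gram–Schmidt in order of decreasing length, we can therefore assume that *the first vectors of the chains with a given eigenvalue are orthonormal*. We take real chains for real eigenvalues, and conjugate chains for conjugate eigenvalues.

Let $m$ be the largest length of a chain, with $m=1$ if there is none. There is an $A$–invariant decomposition

$$\mathbb R^d=E'\oplus E''\oplus E^{\rm s},\qquad x=x'+x''+x^{\rm s}.$$

The chains of length $m$ are coordinates on $E'$, the shorter chains are coordinates on $E''$, and $E^{\rm s}$ is the stable subspace. For $T\ge1$, define a Euclidean norm by

$$|x|_T^2=\sum_f\frac{|fx|^2}{T^{2j(f)-1}}+\frac{|x^{\rm s}|^2}{T},$$

where $f$ ranges over all vectors of all chains and $j(f)$ is the depth. For $\tau\le T$,

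$$(\tau/T)^{2m-1}|x|_\tau^2\le|x|_T^2\le(\tau/T)\,|x|_\tau^2. \tag{1}$$

For a sequence $h$, put $G_k(h)=\sum_{l=1}^kA^{k-l}h_l$ and $|h|^2=\sum_l|h_l|^2$. Let $z$ be a standard white noise.

**Lemma 2.1.** *For $T$ large and $0\le k,k'\le2T$, the following hold.*

*(a) $|A^kx|_T\le C|x|_T$ and $\mathbb E|G_k(z)|_T^2\le C$, hence $|G_k(h)|_T\le C|h|$. Also $|x|\le CT^{m-1/2}|x|_T$ and $|x''|\le CT^{m-3/2}|x|_T$.*

*(b) If $f,g$ belong to different chains and have depths $i,j$, then for any interval $I\subset[1,k\wedge k']$*

$$\Big|\sum_{l\in I}fA^{k-l}\,(gA^{k'-l})^*\Big|\le CT^{i+j-2}.$$

*(c) Relative to $|\cdot|_T$, the covariance of $G'_T(z)+G''_T(z)$ is at least $c\,I$ on $E'\oplus E''$.*

*(d) $\sum_{k=1}^T|HA^kx|^2\ge c\,T^{2m}|x|_T^2$ for $x\in E'$.*

*Proof.* The identity $f_jA^k=\omega^k\sum_{l<j}\binom kl f_{j-l}$ gives (a). Its leading term is $\omega^kk^{j-1}f_1/(j-1)!$.

In (b), only the product of the leading terms needs attention. It vanishes by orthogonality if the eigenvalues are equal. Otherwise it oscillates, and summation by parts gives the bound.

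By (b), the normalized covariance in (c) is asymptotically block diagonal. Each block converges to the Gram matrix in $L^2[0,1]$ of the functions $u^{j-1}/(j-1)!$, which proves (c).

For $x\in E'$,

$$T^{1/2-m}HA^kx=\sum_{\text{chains of length }m}\omega^k\,P(k/T)\,Hy+O(|x|_T/T).$$

In each term, $y$ is the eigenvector dual to $f_m$, and the coefficients of the polynomial $P$ are the normalized coordinates of $x$ in that chain, up to factorials. Different frequencies are asymptotically orthogonal. For a given frequency, the vectors $Hy$ are linearly independent by observability. This proves (d). ∎

We record three consequences, valid for large $\tau$.

First, any $x_0$ can be steered to $x_\tau=0$ along $x_k=Ax_{k-1}+h_k$, with

$$|h|^2+\tau^{-2m}\sum_{k=1}^\tau|Hx_k|^2\le C|x_0|_\tau^2. \tag{2}$$

Indeed, use (c) to cancel the component in $E'\oplus E''$, cancel the remaining stable component at the last step, and apply (a). The same bound holds with $x'_k$ in place of $x_k$.

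Second, by (a) and (d), every path $x_k=Ax_{k-1}+h_k'$ in $E'$ satisfies

$$|x_\tau|_\tau^2\le C\Big(|h|^2+\tau^{-2m}\sum_{k=1}^\tau|Hx_k|^2\Big). \tag{3}$$

Third, if $E'\ne\{0\}$, the map $h\mapsto(HG'_k(h))_{k\le\tau}$ has norm at least $c\tau^m$. To see this, apply (c) on the first half of the interval and (d) on the second half. Projecting on the leading singular direction gives, for any deterministic sequence $y$,

$$\mathbb P\Big(\sum_{k=1}^\tau|HG'_k(z)-y_k|^2\le u^2\tau^{2m}\Big)\le Cu. \tag{4}$$

## 3. PARTICLE APPROXIMATION

By observability, a fixed linear map recovers the current state of a noise–free trajectory from its last $d$ outputs. Let $\widehat X_k$ be its value at $(Y_{k-d+1},\dots,Y_k)$. Then $\Delta_k=\widehat X_k-X_k$ is a fixed linear function of the noises of the last $d$ steps. This crude estimate is used only to decide when to resample.

The rule has parameters $\kappa>0$, $b>0$ and $J\in\mathbb N$. Put

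$$\lambda=\log N,\quad \ell=\lceil\kappa\lambda\rceil,\quad T_0=\lceil N^b\rceil,\quad T_1=T_0^{4m+3},\quad\delta=8^{-m}.$$

Time is divided into blocks, each of which ends with a resampling. After that resampling, at time $k$, compute the *scale*

$$\sigma=\min\{T\in\mathbb N:\ T\ge T_0,\ \max_i|\xi_k^i-\widehat X_k|_T\le1\}.$$

The next block is chosen as follows.

- **Tracking block**, if $\sigma=T_0$ and at least half of the particles are within $\sqrt\ell$ of $\widehat X_k$. It lasts $\ell$ steps. Before its end, an arbitrary *inner rule* decides on resampling. The first block is always of this type.
- **Approach block**, if $\sigma>T_0$. Put $T=\sigma$ and $t_j=T+j\lfloor T/J\rfloor$ for $1\le j\le J$. The block ends after $t_j$ steps, for the first $j$ at which the heaviest particle $\xi$ satisfies $|\xi-\widehat X|_T\le\delta$. It ends after $t_J$ steps at the latest.
- **Capture block**, otherwise. It lasts $T_1$ steps.

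There is no resampling inside an approach block or a capture block, however degenerate the weights become.

**Example 3.1.** If the inner rule is the effective sample size rule, then for $n\le\ell$ the approximation $\mu_n^N$ is exactly the one studied in [1]. Since $\ell\to\infty$, every limit theorem at a fixed horizon is the same for both algorithms.

Write $e_k^i=\xi_k^i-X_k$ for the errors. In Sections 4 and 5, the time origin is moved to the start of a block, and we condition on the whole past, including the signal. With initial errors $x^i$, and as long as there is no resampling,

$$e_k^i=A^kx^i+G_k(z^i-U),\qquad-2\log v_t^i=\sum_{k=1}^t|He_k^i-V_k|^2. \tag{5}$$

Throughout, $N$ is taken large after the parameters have been fixed.

## 4. APPROACH BLOCKS

Let $T\ge T_0$ and $\max_i|x^i|_T\le2$. An event is called *rare* if its probability is $O(\lambda^{-p})$ for every $p$, uniformly in these data. We study the particles (5), continued without resampling until time $2T$.

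Assume first that $E'\neq\{0\}$. For a fixed $t\in[T,2T]$, put

$$S_i=S_i(t)=T^{-2m}\sum_{k=1}^t|H(e_k^i)'|^2,\qquad F_i(a)=\mathbb P(S_i\le a\mid U).$$

Given $U$, the $S_i$ are independent and have no atoms.

**Lemma 4.1.** *Let $r$ be a positive integer, at most a fixed power of $\lambda$. Then $F_i(c\,r^{1-2m})\le2^{-r}$ for all $i$. Outside an event of probability at most $e^{-r}$ depending only on $U$, one has $F_i(C/r)\ge\exp(-Cr^{2m-1})$ for all $i$.*

*Proof.* Cut $[1,t]$ into $r$ windows with lengths comparable to $\tau=T/r$. By (4), there is $u>0$ such that each window contributes at most $u^2r^{-2m}$ to $S_i$ with probability at most $1/16$, given $U$ and the earlier windows. If $S_i\le u^2r^{1-2m}/2$, this happens in at least half of the windows. That has probability at most $2^r16^{-r/2}=2^{-r}$.

For a noise $y$ on a window, with time counted from the start of the window, let

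$$Q(y)=|G'_{\rm end}(y)|_\tau^2+\tau^{-2m}\sum_k|HG'_k(y)|^2 .$$

Under white noise, this quadratic form has mean at most a constant $C_0$. In each window, let $h$ be the control (2) for the $E'$ component of the error at the start of the window. The event $\{Q(z^i-h)\le2C_0\}$ is the translate by $h$ of a symmetric set of Gaussian measure at least $1/2$. Its conditional probability is therefore at least $e^{-|h|^2/2}/2$. On this event, the $E'$ component of the error at the end of the window has squared $\tau$–norm at most $C(1+Q(U))$.

Put $M=\max_i|x^i|_\tau^2+r+\sum_{\rm windows}Q(U)$. All these events occur with conditional probability at least $e^{-CM}$, and then $S_i\le Cr^{-2m}M$. By (1) and the exponential Markov inequality, $M\le Cr^{2m-1}$ outside an event of probability at most $e^{-r}$. ∎

Since $S_i$ is convex in $z^i$, Prékopa's theorem [12], that marginals of log–concave functions are log–concave, shows that $\log F_i$ is concave. Let $\theta_i(a)$ be its right derivative.

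There are deterministic levels $\lambda^{-C}\le a_-<a_+\le\lambda^{-c}$ such that, outside a rare event depending only on $U$, for all $i$

$$F_i(a_-)\le N^{-2},\qquad F_i(a_+)\ge N^{-1/2},\qquad F_i(a_-/4)\ge e^{-\lambda^C}, \tag{6}$$

$$\lambda^c\le\theta_i(a)\le\lambda^C\qquad\text{for }a_-/2\le a\le a_+. \tag{7}$$

Indeed, define $a_-$ by the first bound of Lemma 4.1 with $r=\lceil3\lambda\rceil$, and $a_+$ by the second bound with $r=\lceil\lambda^{1/(2m)}\rceil$. The second bound with $r=\lceil4C/a_-\rceil$ completes (6), and concavity gives the upper bound in (7). Next, the first bound gives $F_i(a_+)\le\exp(-\lambda^{c_1})$ for some $c_1>0$. The second bound with $r=\lceil\lambda^{c_1/(2m)}\rceil$ then gives $F_i(C/r)\ge e\,F_i(a_+)$. Hence $\theta_i(a_+)\ge r/C$, which yields the lower bound in (7).

**Lemma 4.2.** *Let $I$ minimize $S_i$. Outside a rare event,*

$$S_I\le a_+,\qquad\min_{i\ne I}S_i\ge S_I+T^{-1/4},\qquad|(e_t^I)'|_T\le\delta/4 .$$

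*Proof.* *Step 1: the gap.* Assume (6) and (7). Outside a rare event, the two smallest values of $S$ lie in $[a_-,a_+]$. Put $a_i=\min_{j\ne i}S_j$. Then $I=i$ exactly when $S_i<a_i$, so

$$\sum_i\mathbb E[F_i(a_i)\mid U]=1. \tag{8}$$

Condition on $U$ and on the other particles, and suppose $a=a_i\in[a_-,a_+]$. By (7),

$$F_i(a)-F_i(a-T^{-1/4})\le\lambda^CT^{-1/4}F_i(a).$$

Summing with (8) proves the gap estimate, since $T\ge N^b$.

*Step 2: comparison with a Gaussian law.* Let $\theta=\theta_i(a)$ and $Z_i(\theta)=\mathbb E[e^{-\theta S_i}\mid U]$. Concavity gives $F_i(u)\le1\wedge F_i(a)e^{\theta(u-a)}$. Hence

$$Z_i(\theta)=\int_0^\infty\theta e^{-\theta u}F_i(u)\,du\le F_i(a)\,e^{-\theta a}\Big(1+\theta a+\log\frac1{F_i(a)}\Big)\le\lambda^CF_i(a)\,e^{-\theta a}.$$

Since $a\le1$, replacing $\theta$ by $\vartheta=\lceil\theta\rceil$ costs at most a factor $e$. Let $\nu_{i,\vartheta}$ be the law of $z^i$ tilted by $e^{-\vartheta S_i}$. For any set $B$, the conditional probability of $\{S_i<a,\ z^i\in B\}$ is at most

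$$e^{\vartheta a}Z_i(\vartheta)\,\nu_{i,\vartheta}(B)\le\lambda^CF_i(a)\,\nu_{i,\vartheta}(B). \tag{9}$$

*Step 3: the tilted law.* Fix an integer $\vartheta\in[\lambda^c,\lambda^C]$. Write $S_i=|p_i+L(z^i-U)|^2$, where the linear map $L$ does not depend on $i$. Put $\Sigma=(I+2\vartheta L^*L)^{-1}$. Under $\nu_{i,\vartheta}$,

$$z^i-U=h^i+\zeta-\Sigma U,\qquad\zeta\sim\mathcal N(0,\Sigma),$$

where $h^i$ minimizes $|h|^2+2\vartheta|p_i+Lh|^2$. Let $\tau=\lceil T\vartheta^{-1/(2m)}\rceil$. Then $\tau$ is large, $T/\tau\ge\lambda^c$, and $\vartheta T^{-2m}$ is comparable to $\tau^{-2m}$.

Let $y_k=A^k(x^i)'+G'_k(h^i)$, and consider the remaining cost

$$M_j=\sum_{j<k\le t}\big(|h_k^i|^2+2\vartheta T^{-2m}|Hy_k|^2\big).$$

Optimality and (2) give $M_j\le C|y_j|_\tau^2$. Inequality (3) gives $|y_j|_\tau^2\le C(M_{j-\tau}-M_j)$ for $j\ge\tau$. Thus $M_j$ decreases by a fixed factor every $\tau$ steps. Using (1), uniformly in $i$ and $\vartheta$,

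$$|y_t|_T^2\le Ce^{-cT/\tau}(T/\tau)^{2m-1}\longrightarrow0 .$$

By (1), and (3) applied to the last $\tau$ steps, $|G_t'(h)|_T^2\le C(\tau/T)\,h^*\Sigma^{-1}h$ for every $h$. When $U$ is also integrated out, $\zeta-\Sigma U$ is centered Gaussian with covariance at most $2\Sigma$. Therefore

$$\mathbb E\,\max_i\nu_{i,\vartheta}\big(|(e_t^i)'|_T>\delta/4\big)\le\mathbb P\big(|G_t'(\zeta-\Sigma U)|_T>\delta/8\big)\le Ce^{-c\lambda^c}.$$

Sum over the at most $\lambda^C$ values of $\vartheta$, and use (9) and (8). ∎

**Proposition 4.3.** *Consider an approach block with $\max_i|x^i|_T\le2$, and let $\Gamma=\max_i|\xi^i-\widehat X|_T$ after its final resampling. For every $p\ge1$ and $\varepsilon>0$ there is $J$ such that, for every $b>0$ and for $N$ large,*

$$\mathbb E\big[(1+\Gamma)^p;\ \Gamma>\delta\big]\le\varepsilon .$$

*Proof.* Outside a rare event, $\Delta_{t_j}$ and the stable components of all errors at all times $t_j$ have $T$–norm at most $\delta/4$. By Lemma 2.1(a), each moment of $\Gamma$ is bounded by a power of $\lambda$. Rare events therefore contribute $o(1)$. This settles the case $E'=\{0\}$.

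Otherwise, let $I_j$ minimize $S_i(t_j)$, and apply Lemma 4.2 at the $J$ times $t_j$. All the comparisons below hold outside rare events. The two smallest values of $\sqrt{S_i(t_j)}$ differ by at least $T^{-1/4}/3$.

*The particle $I_j$ is the heaviest.* By (5) and Lemma 2.1(a), the difference between $T^{-m}(-2\log v^i_{t_j})^{1/2}$ and $\sqrt{S_i(t_j)}$ is bounded by the norm of a Gaussian vector with second moment at most $C/T$. It is thus at most $T^{-1/3}$ for all $i,j$. So every other particle has weight at most $e^{-cT}$ times that of $I_j$, and resampling at $t_j$ produces only copies of $I_j$.

*The heaviest particle changes.* Let $j<l$. The index $I_j$ is known at time $t_j$. Applying (4) on $(t_j,t_{j+1}]$ gives

$$\mathbb P\big(S_{I_j}(t_l)\le a_+\big)\le CJ^m\sqrt{a_+}\longrightarrow0 .$$

Since $S_{I_l}(t_l)\le a_+$, the indices $I_1,\dots,I_J$ are distinct with probability $1-o(1)$.

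*The shorter chains do not affect the ranking.* Put $t_0=0$, and let $g(z)$ collect the $J$ independent vectors

$$\sum_{t_{j-1}<l\le t_j}A^{t_j-l}z_l'',\qquad1\le j\le J.$$

These determine every $G''_{t_j}(z)$. The residual $\tilde z=z-\mathbb E[z\mid g(z)]$ is independent of $g(z)$. In normalized coordinates, the covariance of $g(z)$ is at least $c_JI$ by Lemma 2.1(c), and its covariance with $G'_k(z)$ is $O(1/T)$ by Lemma 2.1(b). Hence

$$\mathbb E\,|G_k'(z-\tilde z)|_T^2\le C_J/T^2 .$$

Replacing every $z^i$ by $\tilde z^i$ therefore changes each $\sqrt{S_i(t_j)}$ by at most $T^{-1/3}$. The minimizers $\tilde I_j$ computed from the $\tilde z^i$ coincide with the $I_j$.

*Independent chances.* Condition on $U,\tilde z^1,\dots,\tilde z^N$, which determine the $\tilde I_j$. The $E''$ component of the error of particle $\tilde I_j$ at time $t_j$ is then Gaussian. Its normalized covariance is between $cI$ and $CI$, and its mean $m_j$ satisfies $|m_j|_T\le C+|G''_{t_j}(U)|_T$. These constants do not depend on $J$. The $J$ vectors are conditionally independent when the indices are distinct.

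For any $M$, with probability at least $1-C/M^2$, half of the $m_j$ have $T$–norm at most $M$. Each corresponding vector has $T$–norm at most $\delta/4$ with conditional probability at least some $p_M>0$. When this occurs, the test at $t_j$ succeeds. Thus

$$\mathbb P(\Gamma>\delta)\le C/M^2+(1-p_M)^{J/2}+o(1).$$

Outside a rare event, $\Gamma\le\delta+|(e_{t_J}^{\tilde I_J})''|_T$. The moments of this bound are bounded independently of $J$ and $N$. Apply the Cauchy–Schwarz inequality, and choose $M$ and then $J$. ∎

## 5. CAPTURE BLOCKS

The next proof tilts the noise until its relative entropy slightly exceeds $\log N$. This is the threshold that governs importance sampling in the work of Chatterjee and Diaconis [11].

**Proposition 5.1.** *Let $0<\varepsilon<1$. If $b$ is small enough and $N$ is large, a capture block with $\max_i|x^i|_{T_0}\le2$ is followed by a tracking block with probability at least $N^{-\varepsilon}$.*

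*Proof.* Put $\eta=\varepsilon/8$ and $D=T_0^{2m+1}$.

*Step 1: removing the initial errors.* Let $h^i$ be the control (2) that steers $x^i$ to zero in $T_0$ steps, so that $|h^i|\le C$. Put $\bar z^i=z^i-h^i$. Then $e_k^i=G_k(\bar z^i-U)$ for $k\ge T_0$. Define

$$S(z)=\tfrac12\sum_{k=1}^{T_1}|HG_k(z-U)-V_k|^2=\tfrac12|L(z-U)-V|^2 .$$

The sums defining $-\log v_{T_1}^i$ and $S(\bar z^i)$ differ only in their first $T_0$ terms. In both cases, these terms add up to the squared norm of a Gaussian vector with second moment at most $CT_0^{2m}$. So, outside an event of probability $1/N$,

$$|\log v^i_{T_1}+S(\bar z^i)|\le D\qquad\text{for all }i. \tag{10}$$

*Step 2: choosing the tilt.* Let $\nu$ be the standard Gaussian law and $\nu_\theta\propto e^{-\theta S}\nu$. Put $l_\theta=\log(d\nu_\theta/d\nu)$ and $K(\theta)=\langle\nu_\theta,l_\theta\rangle$. In suitable orthonormal coordinates, $S=\text{const}+\frac12\sum_js_j(z_j-c_j)^2$. With $y_j=\theta s_j/(1+\theta s_j)$,

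$$K=\tfrac12\sum_j\big(-\log(1-y_j)-y_j+c_j^2y_j^2\big)\ge\sum_j\big(\tfrac14y_j^2+\tfrac12c_j^2y_j^2\big),$$

$$\theta K'(\theta)=\mathrm{Var}_{\nu_\theta}(l_\theta)=\sum_j\big(\tfrac12y_j^2+c_j^2y_j^2(1-y_j)\big)\le2K. \tag{11}$$

Choose $u$ with $Hu\ne0$. The control $(u,-Au)$ at two consecutive times produces the single output $Hu$. Hence at least $\lfloor T_1/2\rfloor$ of the $s_j$ exceed a positive constant, and

$$K(1/D)\ge cT_1/D^2=cT_0>2\lambda .$$

In the other direction, $K(\theta)\le\theta\langle\nu,S\rangle\le\theta\,T_1^{2m+1}$ with probability $1-o(1)$.

Consider the deterministic grid of the numbers $D^{-1}(1+\eta/5)^{-j}$, $j\ge0$, that exceed $T_1^{-2m-2}$. It has $O(\lambda)$ points. By (11), $K$ changes by a factor at most $(1+\eta/5)^2$ between neighbors. So some grid point $\theta$, depending on $(U,V)$, satisfies

$$(1+3\eta)\lambda\le K(\theta)\le(1+4\eta)\lambda .$$

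*Step 3: the final error under the tilt.* Under $\nu_\theta$, the vector $e=G_{T_1}(z-U)$ is Gaussian, with mean $m_\theta$ and deterministic covariance $P_\theta$. We have

$$(I+H^*H)^{-1}\le P_\theta\le CT_1^{2m}I,$$

where the lower bound follows by conditioning on all but the last noise.

With $\Sigma=(I+\theta L^*L)^{-1}$, the mean of $z-U$ is $\Sigma(\theta L^*V-U)$. For a fixed $\theta\le1$, this has covariance $\Sigma(I+\theta^2L^*L)\Sigma\le\Sigma$. Hence $m_\theta$ is centered Gaussian with covariance at most $P_\theta$. With probability $1-o(1)$, we therefore have $m_\theta^*P_\theta^{-1}m_\theta\le\sqrt\lambda$ on the whole grid, and also $|\Delta_{T_1}|\le\sqrt\ell/2$.

Fix such $(U,V)$, and the grid point of Step 2. Then

$$\nu_\theta(|e|\le1)\ge c\,T_1^{-md}e^{-\sqrt\lambda}. \tag{12}$$

Under $\nu_\theta$, the variable $l_\theta-K$ has the form $\sum_j\{a_j(g_j^2-1)+b_jg_j\}$, with independent standard Gaussian $g_j$ and $|a_j|\le1/2$. Its log–Laplace transform at $|u|\le1/2$ is at most $u^2$ times its variance, hence at most $3\lambda u^2$ by (11). Thus

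$$\nu_\theta(|l_\theta-K|>\eta\lambda)\le2N^{-\eta^2/12}.$$

For $b$ small, this is less than half of the bound (12).

*Step 4: conclusion.* Put

$$B=\{|e|\le1,\ (1+2\eta)\lambda\le l_\theta\le(1+5\eta)\lambda\},\qquad B^+=\{l_\theta\ge(1+\eta)\lambda\}.$$

For $b$ small, $\nu(B)\ge N^{-1-6\eta}$ and $\nu(B^+)\le N^{-1-\eta}$. By Hölder's inequality, for any $p>1$, translating a set of Gaussian measure $a$ by a vector of bounded norm gives a set of measure at most $C_pa^{1/p}$. Applying this in both directions gives

$$\mathbb P(\bar z^i\in B\mid U,V)\ge N^{-1-7\eta},\qquad\mathbb P(\bar z^i\in B^+\mid U,V)\le N^{-1-\eta/2}.$$

With conditional probability at least $N^{-7\eta}/2$, one particle is in $B$ and no other is in $B^+$. Its value of $S$ is then smaller than all the others by at least $\eta\lambda/\theta\ge\eta\lambda D$. If (10) holds, all offspring are copies of it, except with probability $N^2e^{-D}$. They lie within $\sqrt\ell$ of $\widehat X$, so the next block is a tracking block. The overall probability is at least $N^{-7\eta}/4-2/N\ge N^{-\varepsilon}$. ∎

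## 6. TRACKING BLOCKS

Return to the original time index. Let $\Omega_s$ be the event that a tracking block starts at time $s$. The proof below uses the classical balance between forgetting and Monte Carlo error over a window of logarithmic length.

**Proposition 6.1.** *There are $\kappa,\beta>0$ such that the following hold for $b$ small, $N$ large, any inner rule and any $s\ge0$.*

*(a) $\mathbb E[\,|\langle\mu_n^N-\mu_n,\phi\rangle|;\ \Omega_s]\le N^{-\beta}$ for $|\phi|\le1$, if $\ell\le n-s\le2\ell$, or if $s=0$ and $n\le2\ell$.*

*(b) $\mathbb P(\Omega_s\setminus\Omega_{s+\ell})\le N^{-\beta}$.*

*Proof.* Let $\chi$ be the empirical law of the particles at the start of the block, or $\chi=\mu_0$ if $s=0$. Put $\gamma=\chi R_{s+1:n}$ and $\pi=\gamma/\langle\gamma,1\rangle$. Let $\gamma^N$ be $N^{-1}\sum_iv_n^i\delta_{\xi_n^i}$, multiplied by the mean weights at the resampling times strictly between $s$ and $n$.

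Condition on the signal, the observations and $\chi$. The difference $\langle\gamma^N-\gamma,\phi\rangle$ is a sum of martingale increments, one for each sampling or resampling operation. This holds for any rule, since each decision precedes the corresponding draws. All weights are at most one, so each increment has variance at most $1/N$. Thus $\gamma^N$ is unbiased, and $\langle\gamma^N,\phi\rangle$ has conditional variance at most $5\ell/N$.

A particle with error $e_{k-1}$ has $|e_k|\le1$ with conditional probability at least $c\exp(-C|e_{k-1}|^2-C|U_k|^2)$. In that case $W_k\ge c\,e^{-|V_k|^2}$. On $\Omega_s$, outside an event of probability $Ce^{-c\ell}$, half of the mass of $\chi$ is within $2\sqrt\ell$ of $X_s$, and $\sum_{s<k\le n}(|U_k|^2+|V_k|^2)\le C\ell$. Then

$$\langle\gamma,1\rangle\ge e^{-C\ell}\ge N^{-1/4}, \tag{13}$$

where the last inequality fixes $\kappa$. Since

$$|\langle\mu_n^N-\pi,\phi\rangle|\le\frac{|\langle\gamma^N-\gamma,\phi\rangle|+|\langle\gamma^N-\gamma,1\rangle|}{\langle\gamma,1\rangle},$$

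statement (a) holds with $\pi$ in place of $\mu_n$. For $s=0$ these two measures are equal.

Let $s>0$. The law of $X_n$ given $X_s=x$ and $Y_{s+1:n}$ is Gaussian. Its covariance does not depend on $x$ and lies between $cI$ and $CI$. Its mean is $\Phi_{n-s}x$ plus a function of the observations, with $\|\Phi_k\|\le Ce^{-ck}$. This is the exponential stability of the Kalman filter for an observable and controllable system [13]. It also follows as in Step 3 of Lemma 4.2, with windows of length $d$.

Both $\pi$ and $\mu_n$ are mixtures of these Gaussian laws. The first mixes over the particles, and the second over the law of $X_s$ given $Y_{1:n}$. The particles and the signal are independent given the observations, so

$$\mathbb E[\|\pi-\mu_n\|_{\rm TV};\Omega_s]\le Ce^{-c\ell}\,\mathbb E[\max_i|e_s^i|;\Omega_s]\le Ce^{-c\ell}\,T_0^m .$$

This proves (a), with $\beta$ independent of $b$ once $b$ is small.

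For (b), take $n=s+\ell$. The expected mass of $\mu_n$ outside the ball of center $\widehat X_n$ and radius $\sqrt\ell$ is $\mathbb P(|\Delta_n|>\sqrt\ell)\le Ce^{-c\ell}$. By (a) and Markov's inequality, the probability that $\Omega_s$ occurs and more than half of the offspring fall outside this ball is polynomially small in $N$.

Finally, let $O=\{x:|x-\widehat X_n|_{T_0}>1\}$. For $s>0$, the means of the components of $\pi$ are within $Ce^{-c\ell}\max_i|e_s^i|$ of $\mathbb E[X_n\mid X_s,Y_{s+1:n}]$. This differs from $\widehat X_n$ by a centered Gaussian vector with bounded covariance. On $\Omega_s$ we thus have $\gamma(O)\le\pi(O)\le Ce^{-cT_0}$, outside an event of probability $Ce^{-cT_0}$. The same holds for $s=0$, where $\pi=\mu_n$.

Unbiasedness, the variance bound and (13) now give $\gamma^N(O)\le N^{-3}$ and $\langle\gamma^N,1\rangle\ge N^{-1/4}/2$, outside an event of polynomially small probability. An offspring then falls in $O$ with probability at most $1/N$. Decreasing $\beta$ proves (b). ∎

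## 7. TIME–UNIFORM CONVERGENCE THEOREM

**Theorem 7.1.** *Consider the model and the bootstrap approximation of Section 1.*

*(i) Suppose $\rho(A)\le1$. There are $\kappa,b,J,\alpha>0$ and $N_0$, depending only on the model, such that for any inner rule and any $N\ge N_0$ the rule of Section 3 satisfies*

$$\sup_{n\ge1}\mathcal E_n^N\le N^{-\alpha},\qquad\sup_{n\ge1}\mathbb E\Big|\int x\,(\mu_n^N-\mu_n)(dx)\Big|^2\le N^{-\alpha}.$$

*Moreover, each step $n$ lies in a tracking block with probability at least $1-N^{-\alpha}$.*

*(ii) Suppose $\rho(A)>1$. For every $N$ and every rule, $\min_i|\xi_n^i-X_n|\to\infty$ almost surely, and $\liminf_n\mathcal E_n^N\ge1$.*

*Proof of (i).* Take $\kappa,\beta$ from Proposition 6.1, with $\beta<1$. Put $q=8m+4$ and $\varepsilon=\beta/(10q)$. Choose $J$ in Proposition 4.3 so that

$$\mathbb E[(1+\Gamma)^{2q};\Gamma>\delta]\le8^{-q}.$$

Then take $b$ small, and $N$ large.

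*Step 1: a drift inequality.* At the start of a block, let $\bar\sigma$ be the smallest integer $T\ge\sigma$ with $|\Delta|_T\le1$. Then $\max_i|e^i|_{\bar\sigma}\le2$. At time zero, let $\bar\sigma$ be the smallest integer $T\ge T_0$ with $\max_i|e^i_0|_T\le2$. For blocks after the first, put

$$\Psi=\sigma\ \text{ if }\bar\sigma=\sigma,\qquad\Psi=N\bar\sigma\ \text{ otherwise}.$$

A subscript $+$ refers to the start of the next block. In this step, expectations are conditional on the past.

A block lasts at most $2(\bar\sigma\vee T_1)$ steps. Lemma 2.1(a), inequality (1) and the Gaussian tail bound give

$$\|\bar\sigma_+\|_p\le C_p\lambda^2(\bar\sigma\vee T_1)\qquad\text{for every }p.$$

For a tracking block, this uses the bound $\sqrt\ell\,\max_{i,k}|z_k^i-U_k|$ on the norm of the noise along any ancestral line. Also $\mathbb P(\bar\sigma_+\ne\sigma_+)\le Ce^{-cT_0}$, because $\Delta$ at the end of a block depends only on the noises of that block. Consequently

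$$\mathbb E[\Psi_+^q;\bar\sigma_+\ne\sigma_+]=o(\bar\sigma^q),\qquad\|\Psi_+\|_q\le C\lambda^2(\bar\sigma\vee T_1). \tag{14}$$

Call a capture block with $\bar\sigma=\sigma$ an *attempt*. Call a block *intermediate* if it is neither a tracking block nor an attempt. An intermediate block lasts at most $2\Psi$ steps, and satisfies

$$\mathbb E[\Psi_+^q;\ \text{the next block is intermediate}]\le(\Psi/2)^q. \tag{15}$$

If $\bar\sigma\ne\sigma$, this follows from (14), since $\lambda^2T_1=o(N)$. Otherwise the block is an approach block to which Proposition 4.3 applies. By (1), $\sigma_+\le T_0\vee\lceil\sigma/8\rceil$ if $\Gamma\le\delta$, and $\sigma_+\le2\sigma(1+\Gamma)^2$ always. The next block is not intermediate if $\bar\sigma_+=\sigma_+=T_0$. So the left side of (15) is at most $\lceil\sigma/8\rceil^q+(\sigma/4)^q+o(\sigma^q)$, which proves (15).

*Step 2: the recovery time.* By (15) and Minkowski's inequality, the duration of a run of intermediate blocks has conditional $L^q$ norm at most $4\Psi$. By (14), the duration of an attempt together with the following run has conditional $L^q$ norm at most $C\lambda^2T_1$. By Proposition 5.1, a $j$-th attempt is needed with probability at most $(1-N^{-\varepsilon})^{j-1}$.

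On $\Omega_s$, let $D_s$ be the time from $s$ to the start of the next tracking block. Summing over the attempts gives, unconditionally,

$$\|D_s1_{\Omega_s}\|_q\le C\lambda^2T_1N^\varepsilon\le N^{2\varepsilon}. \tag{16}$$

By Proposition 6.1(b), $\mathbb P(\Omega_s,\ D_s>\ell)\le N^{-\beta}$.

*Step 3: bounded test functions.* Call step $n$ *good* if it lies in the first block, or in a tracking block preceded by a tracking block. If $n$ is not good, there is $s<n$ such that $\Omega_s$ occurs, $D_s>\ell$ and $n-s\le D_s+\ell\le2D_s$. Therefore

$$\mathbb P(n\text{ is not good})\le\sum_{k\ge1}N^{-\beta}\wedge(2N^{2\varepsilon}/k)^q\le CN^{\varepsilon q-\beta/2}=CN^{-2\beta/5}.$$

If $n>\ell$ is good, then $\Omega_s$ occurs for one of the $\ell$ values of $s$ with $\ell<n-s\le2\ell$. Proposition 6.1(a) gives

$$\mathcal E_n^N\le\ell N^{-\beta}+CN^{-2\beta/5}\le N^{-\beta/3}.$$

*Step 4: the mean.* Following ancestral lines, with $k=n-s\ge1$,

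$$\max_i|e_n^i|\le Ck^{m-1}\Big(\max_i|e_s^i|+\sum_{s<l\le n}\max_i|z_l^i-U_l|\Big).$$

Restricted to $\Omega_s$, the right side has $L^8$ norm at most $Ck^mT_0^m$. Decompose according to the last start $s<n$ of a tracking block, for which $D_s\ge k$. The Cauchy–Schwarz inequality and (16) give

$$\mathbb E\max_i|e_n^i|^4\le CT_0^{4m}\sum_{k\ge1}k^{4m}(N^{2\varepsilon}/k)^{q/2}\le N^{\beta/6}.$$

Let $\bar x_n$ be the mean of $\mu_n$. The vector $\bar x_n-X_n$ is centered Gaussian with bounded covariance. Truncate $x-\bar x_n$ at radius $M$, and apply Step 3 to the truncated function. The mean square error of the mean is at most

$$CM^2N^{-\beta/3}+CN^{\beta/6}/M^2 .$$

Taking $M^2=N^{\beta/4}$ proves (i), with $\alpha=\beta/13$.

*Proof of (ii).* Let $fA=af$ with $f\ne0$ and $|a|>1$, where $f$ is real if $a$ is real. Put $M_k=\min_i|fe_k^i|$, computed before resampling. Whatever the rule,

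$$M_k\ge|a|M_{k-1}-\zeta_k,\qquad\zeta_k=\max_i|f(z_k^i-U_k)|,$$

and the $\zeta_k$ are independent, identically distributed and integrable. Choose $D$ with $\mathbb P(\sum_{j\ge1}|a|^{-j}\zeta_j\le D)\ge1/2$. If $M_s\ge D+1$, then $M_n\ge|a|^{n-s}$ for all $n\ge s$, with conditional probability at least $1/2$.

Given the past and the $z_s^i$, the event $M_s<D+1$ requires $fU_s$ to lie in a union of $N$ balls of radius $D+1$. The variable $fU_s$ has a positive continuous density on $\mathbb R$ or on $\mathbb C$. A fixed, larger ball around the origin always contains a set of measure one outside that union. Hence $M_s\ge D+1$ has conditional probability bounded away from zero, and so does the event $M_n\to\infty$. By Lévy's zero–one law, $M_n\to\infty$ almost surely.

Finally, test against the indicator of a large ball centered at $\bar x_n$. Its mass under $\mu_n$ is close to one, while its mass under $\mu_n^N$ tends to zero in probability. ∎

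When $\rho(A)=1$, resampling is indispensable. Without it, $f_1e_n^i$ is Gaussian with variance of order $n$ for each of the $N$ particles, and the last argument again gives $\liminf_n\mathcal E_n^N\ge1$. For all these models, the choice of the resampling times alone therefore makes the difference between losing the signal and converging uniformly in time.

The exponent $\alpha$ and the threshold $N_0$ have not been optimized, and the rate $N^{-1/2}$ is not claimed. The rule uses the positions of the particles and the Jordan structure of $A$, in addition to the weights. We do not know whether a criterion based on the weights alone, as in the examples of [1], can cover the whole range $\rho(A)\le1$. The supremum over time is outside the expectation: occasional large errors along a trajectory cannot be avoided with independent mutations [9].
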